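# The Price of Admitting Until a Test Stops in Erlang–B Queuing Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies learning-based admission control for a $k$-server loss system whose occupancy is seen only at arrivals. If service times are known to be exponential, admitting jobs until a sequential test stops is asymptotically optimal, and the coefficient of $\log n$ in the regret stays bounded as the load $\rho$ grows. We determine the cost of this design when it must be uniformly efficient over all service distributions with finite mean. Let the true service times be exponential with rate $\mu$ below the break-even rate $\mu^*$, fix $k$, and put $q=\lfloor k\mu/\mu^*\rfloor$. Among policies that suspend admissions $o(\log n)$ times, the best coefficient as $\rho\to\infty$ is bounded if $q=0$, of order $\rho/\log\rho$ if $q=1$, and asymptotic to an explicit multiple of $\rho$ if $q\ge2$. The lower bound comes from a two-phase distribution under which a few long jobs disguise a fast system as a slow one. One admit-then-stop policy, given the horizon, attains all three upper bounds. A policy that runs its test on a single server has a bounded coefficient for every $k$.

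## 1 INTRODUCTION

Loss systems model services in which a request either obtains a server at once or is turned away. In an Erlang–B system, jobs arrive as a Poisson process of rate $\lambda$ to $k$ identical servers. Each admitted job earns $R$ and costs $c$ per unit of service time. Admission is therefore profitable exactly when the mean service time is below $1/\mu^*$, where $\mu^*:=c/R$. Adler et al. [2022] asked how to learn the correct action when the dispatcher sees only the arrival times and the occupancy at each arrival.

Singh et al. [2026] answered this question for exponential service with unknown rate $\mu$. For $\mu<\mu^*$, the optimal regret after $n$ arrivals is $(C^*+o(1))\log n$. It is attained by admitting every job until a power-one test stops, and rejecting afterwards. Their coefficient $C^*$ does not depend on $k$ and has a finite limit as $\lambda\to\infty$, where departure times become visible. They list general service distributions as a future direction.

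The optimal action depends only on the mean service time, so one might hope to keep their design and substitute a distribution-free test. We show that this can cost an unbounded factor, whatever the test. Consider a heavily loaded system with $k$ exponential servers of rate $\mu$. Its output is nearly a Poisson process of rate $k\mu$. The same output arises when $k-q$ servers hold very long jobs and the other $q$ work at rate $k\mu/q$. Long jobs can be so rare that they barely affect the mean. If $k\mu/q>\mu^*$, the second system is then profitable although the first is not. Occupancy counts separate the two only during the brief moments when a server is idle.

**Contributions:** Our main result, Theorem 1.4, gives the best regret coefficient at exponential instances, for fixed $k$ and $\lambda\to\infty$. It concerns policies that are uniformly efficient over all finite-mean service laws and suspend admissions $o(\log n)$ times. Section 2 turns the example above into a regret lower bound, which is also of order at least $\lambda/\mu$ uniformly over $k\ge2\mu^*/\mu$. Section 3 constructs a distribution-free admit-then-stop policy for a known horizon, and shows that testing on one server avoids the growth in $\lambda$. Section 4 contains the main technical step. It shows that for $q\ge 2$ no profitable service law, however irregular, is asymptotically a better disguise than our example.

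**Related Work:** The closest results are those of Singh et al. [2026] and Adler et al. [2022]. Cohen et al. [2024] treat a fully observed $M/M/1$ queue. All three assume exponential service, and our lower bound does not contradict them.

Our change of measure follows Lai and Robbins [1985]. In parametric bandits, $o(\log n)$ switches suffice for the optimal coefficient [Agrawal et al., 1988]; see also Boone and Maillard [2025]. For two Gaussian arms, explore-then-commit loses a factor of two [Garivier et al., 2016]. Simchi-Levi and Xu [2019] study minimax regret under a switching budget, and Hira et al. [2026] relate regret to switches in Markovian bandits with hidden states. Here the loss from rare switching grows without bound, and we compute its rate.

Inference from unmatched departures goes back to Brown [1970]; see Goldenshluger [2016] for estimation from queue lengths. Using close events to study pooled renewal streams goes back to Cox and Smith [1954]. The test in Section 3 is that of Hoeffding [1965] on refining partitions. Ram and Ramdas [2026] and Degenne and Serré [2026] develop the general theory of optimal power-one tests, and we claim no novelty for that step. Our contribution is the evaluation of the information rate for the loss system and its consequences for control.

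### 1.1 PROBLEM FORMULATION

We use the following notation.

1. Arrival $t\ge0$ occurs at time $u_t$, with $u_0=0$. The times $T_t=u_t-u_{t-1}$ are i.i.d. $\mathrm{Exp}(\lambda)$. We call $\Gamma_t=[u_{t-1},u_t)$ a *gap*.
2. Arrival $t$ sees $N_t$ busy servers, with $N_0=0$. The action $A_t=1$ admits it and requires $N_t<k$. The number of departures in $\Gamma_t$ is $D_t=N_{t-1}+A_{t-1}-N_t$.
3. Service times are i.i.d., independent of the arrivals, with a law $G$ on $[0,\infty)$ of finite mean $m(G)$. Put $m^*=1/\mu^*$, $\Delta(G)=|R-c\,m(G)|$ and $\mathcal N=\{G:m(G)\le m^*\}$.
4. $D(\cdot\|\cdot)$ is the KL divergence, and $\phi(a,b)=a\log(a/b)-a+b$.
5. Unless stated otherwise, $F=\mathrm{Exp}(\mu)$ with $\mu<\mu^*$, and
$$\Delta=\Delta(F),\qquad \rho=\lambda/\mu,\qquad q=\lfloor k\mu/\mu^*\rfloor\le k-1 .$$
6. $w(i)\propto\rho^i/i!$, for $0\le i\le k$, is the Erlang distribution.

A policy chooses $A_t$, possibly at random, from the inter-arrival times, occupancies and actions seen so far. It may depend on $k,R,c$ and the horizon $n$, but not on $\lambda$ or $G$. The benchmark $\pi^*$ admits whenever possible if $G\in\mathcal N$, and never admits otherwise.

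**Definition 1.1** (Expected regret). *Feed $\pi$ and $\pi^*$ the same jobs. As in Singh et al. [2026], let*
$$\mathrm{Reg}(n,\pi;G):=\Delta(G)\,\mathbb E\Big|\sum_{t<n}(A_t^{\pi^*}-A_t^\pi)\Big|.$$

**Definition 1.2** (Uniform efficiency). *A policy is uniformly efficient (UE) if $\mathrm{Reg}(n,\pi;G)=o(n^a)$ for every $a>0$, every $\lambda$, and every $G$ with finite mean.*

**Definition 1.3** (Pauses). *A rejection is voluntary if $N_t<k$. It begins a pause if the last earlier arrival that found a free server was admitted. Let $\mathrm{Pa}(n)$ count the pauses begun in the first $n$ arrivals. A policy is few-pause at $(F,\lambda)$ if $\mathbb E_F\mathrm{Pa}(n)=o(\log n)$. Define*
$$C^{\rm fp}:=\inf\Big\{\limsup_{n\to\infty}\frac{\mathrm{Reg}(n,\pi;F)}{\log n}:\ \pi\text{ is UE and few-pause at }(F,\lambda)\Big\}.$$

The fixed-horizon policy of Singh et al. [2026] pauses at most once, and their anytime policy pauses $O(\log\log n)$ times. Both remain few-pause if their test is replaced by any other.

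**Theorem 1.4** (Optimal few-pause coefficient). *Fix $k$ and $\mu<\mu^*$, and let $\lambda\to\infty$. Then*
$$C^{\rm fp}=\begin{cases}O(1), & q=0,\\[2pt] \Theta(\rho/\log\rho), & q=1,\\[2pt] (1+o(1))\,\dfrac{\Delta\,\rho}{\phi(k-1,\;k-k/q)}, & q\ge2.\end{cases}$$
*The upper bounds are attained by one UE policy that uses the horizon and pauses at most once. Without the restriction on pauses, a UE policy attains a coefficient $O(1)$ for every $k$.*

The theorem follows from Theorems 2.1, 3.2 and 4.1 and Proposition 3.4.

For $q\ge2$, the limit of $C^{\rm fp}/(\Delta\rho)$ is a step function of $\mu/\mu^*$. As an illustration, take $k=5$, $\mu=0.9$ and $\mu^*=1.3$, as in the simulations of Singh et al. [2026]. Their coefficient tends to about $13.0\,\Delta$, whereas $C^{\rm fp}$ is asymptotically about $16.0\,\Delta\rho$.

## 2 REGRET LOWER BOUND FOR FEW-PAUSE POLICIES

Measure time so that $\mu=1$. Then $\lambda=\rho$, $m^*<1$ and $q=\lfloor km^*\rfloor$. Assume $q\ge1$ and $\rho\ge3/m^*$, and set
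$$x=\min(k,\lfloor\rho\rfloor),\quad y=\lfloor xm^*\rfloor,\quad j=x-y,\quad \nu=\frac xy\cdot\frac{\rho}{\rho-1},\quad \theta=\rho^{-2},\quad p=\rho^{-4}.$$
These satisfy $y\ge\min(q,2)$ and $x/y\le2/m^*<\rho$. Our example is
$$G^\circ:=(1-p)\,\mathrm{Exp}(\nu)+p\,\mathrm{Exp}(\theta).$$
Its mean is at most $\frac yx(1-\frac1\rho)+\rho^{-2}<\frac yx\le m^*$, so admission is strictly profitable under $G^\circ$. Define
$$\psi(i):=\begin{cases} i\big(\log\frac1{p\theta}+\theta-1\big), & i\le j,\\[2pt] \phi\big(i,\nu(i-j)\big)+i\log\frac1{1-p}+\theta j, & i>j,\end{cases}\qquad \eta:=\frac{\sum_i w(i)\psi(i)}{\sum_i w(i)\,i}.$$

**Theorem 2.1** (Regret–pause trade-off). *Suppose $q\ge1$ and $\rho\ge3\mu^*/\mu$. There is a finite $C_0$, depending on the instance, such that for every policy and every $n$,*
$$1+\mathrm{Reg}(n,\pi;F)+\mathrm{Reg}(n,\pi;G^\circ)\ \ge\ \frac n{C_0}\exp\Big(-\frac\eta\Delta\mathrm{Reg}(n,\pi;F)-C_0\,\mathbb E_F\mathrm{Pa}(n)\Big).\tag{1}$$
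*Hence every UE few-pause policy has $\liminf_n\mathrm{Reg}(n,\pi;F)/\log n\ge\Delta/\eta$. Moreover:*

*(a) For fixed $k$ and $\rho\to\infty$, we have $\rho\eta\to\phi(k-1,k-k/q)$ if $q\ge2$, and $\rho\eta/\log\rho\to6(k-1)$ if $q=1$.*

*(b) For all $k\ge2\mu^*/\mu$, we have $\eta\le C/\rho$, where $C$ depends only on $\mu/\mu^*$.*

Inequality (1) has two further consequences.

1. **Many pauses are necessary.** A UE policy whose coefficient is below $\Delta/\eta$ makes $\Omega(\log n)$ pauses in expectation.
2. **A small coefficient is fragile.** A few-pause policy with coefficient $C<\Delta/\eta$ at $F$ has regret at least $n^{1-C\eta/\Delta-o(1)}$ at $G^\circ$. For the coefficient $C^*$ of Singh et al. [2026], the exponent tends to one as $\lambda\to\infty$.

**Proof Strategy:** We bound the likelihood under $G^\circ$ from below by a single explanation of the data, in which the first $j$ occupied places hold long jobs. The resulting divergence is at most $\eta$ per admission plus a constant per pause.

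*Proof of Theorem 2.1.* Both rates in $G^\circ$ are at least $\theta$. Under $\pi^*$ and $G^\circ$, each arrival therefore finds a free server with conditional probability at least $4\gamma:=\theta/(\theta+\rho)$. So $\pi^*$ admits at least $2\gamma n$ jobs, except with probability $e^{-\gamma'n}$ for some $\gamma'>0$. For the event $\mathcal E=\{\sum_{t<n}A_t^\pi\le\gamma n\}$, this gives
$$\mathrm{Reg}(n,\pi;F)\ge\Delta\gamma n\,\mathbb P_F(\mathcal E^c),\qquad \mathrm{Reg}(n,\pi;G^\circ)\ge\Delta(G^\circ)\gamma n\big(\mathbb P_{G^\circ}(\mathcal E)-e^{-\gamma'n}\big).$$
Add these bounds, and apply (A1) of Appendix A and Lemma 2.2. Since $\mathrm{Reg}(n,\pi;F)=\Delta\,\mathbb E_F\sum_{t<n}A_t$, we obtain (1). For a UE policy the left side of (1) is $n^{o(1)}$, which gives the second claim. Parts (a) and (b) are proved in Appendix B.2. □

### SUPPORTING TECHNICAL LEMMA

**Lemma 2.2** (Divergence bound). *There is a finite $C_1$ such that, for every policy and every $n$, the laws of the observed history satisfy*
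$$D(\mathbb P_F\|\mathbb P_{G^\circ})\le\eta\,\mathbb E_F\sum_{t<n}A_t+C_1\big(1+\mathbb E_F\mathrm{Pa}(n)\big).$$

The proof is in Appendix B.1.

## 3 FIXED HORIZON ACHIEVABILITY

Suppose that jobs are admitted whenever possible. The arrivals that find the system empty split the history into i.i.d. *cycles* $(T_1,N_1,\dots,T_\sigma,N_\sigma)$, and $\mathbb E\sigma<\infty$ by (A4). Let $Q_{G,\lambda}$ be the law of a cycle, and $\alpha(G)$ its mean number of admissions. In this section $F$ may be any law with $m^*<m(F)<\infty$. Define the information per admitted job by
$$\kappa(G):=\frac{D(Q_{F,\lambda}\|Q_{G,\lambda})}{\alpha(F)},\qquad K_k:=\inf_{G\in\mathcal N}\kappa(G).$$

Fix refining finite partitions $\mathcal P_r$ of the space of cycles that generate its Borel sets. Choose them so that $|\mathcal P_r|\le1+\sqrt r$ and $\mathcal P_1=\{\{T_1\le1\},\{T_1>1\}\}$. Write $D_{\mathcal P_r}$ for the divergence restricted to $\mathcal P_r$, and $\widehat Q_r$ for the empirical law of the first $r$ cycles.

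**Definition 3.1** (Policy $\pi^{\rm stop}$). *Admit whenever possible until the end of cycle*
$$\tau:=\inf\Big\{r:\ r\inf_{G\in\mathcal N,\,\lambda'>0}D_{\mathcal P_r}(\widehat Q_r\|Q_{G,\lambda'})\ge\log n+(3+\sqrt r)\log(r+1)\Big\},$$
*and reject all later jobs.*

**Theorem 3.2** (Regret of $\pi^{\rm stop}$). *For every $G\in\mathcal N$, $\mathrm{Reg}(n,\pi^{\rm stop};G)\le\Delta(G)$. For every $F$ with $m^*<m(F)<\infty$, we have $K_k>0$ and*
$$\limsup_{n\to\infty}\frac{\mathrm{Reg}(n,\pi^{\rm stop};F)}{\log n}\le\frac{\Delta(F)}{K_k}.$$

The proof uses the following lemma, proved in Appendix C.

**Lemma 3.3** (Uniform separation). *We have $K_k>0$. For each $z<\alpha(F)K_k$ there are $r_0$ and $\epsilon>0$ with the following property. If $P$ is within $\epsilon$ of $Q_{F,\lambda}$ on each atom of $\mathcal P_{r_0}$, then $D_{\mathcal P_{r_0}}(P\|Q_{G,\lambda'})>z$ for all $G\in\mathcal N$ and $\lambda'>0$.*

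*Proof of Theorem 3.2.* For $G\in\mathcal N$, (A3) gives $\mathbb P_G(\tau<\infty)\le n^{-1}\sum_{r\ge1}(r+1)^{-2}\le1/n$. The policy agrees with $\pi^*$ unless the test stops, which proves the first claim.

Under $F$, fix $0<z<\alpha(F)K_k$. By Lemma 3.3 and Hoeffding's inequality, for $r\ge r_0$ the inner infimum in Definition 3.1 is at least $z$, except with probability $2|\mathcal P_{r_0}|e^{-2\epsilon^2r}$. These probabilities are summable, so $\mathbb E_F\tau\le(1+o(1))\log n/z$. By Wald's identity, the expected number of admissions is at most $\alpha(F)\mathbb E_F\tau$. Let $z\uparrow\alpha(F)K_k$. □

Allowing more pauses lets the dispatcher test on a smaller system.

**Proposition 3.4** (Testing on one server). *For every $k$, there is a UE policy whose coefficient at $F=\mathrm{Exp}(\mu)$ is at most $\Delta/K_1$. By Theorem 4.1(a), this is bounded as $\lambda\to\infty$.*

*Proof.* Let $t_1=\lceil\log^2n\rceil$. Before arrival $t_1$, admit only into an empty system and run the one-server test. If it has not stopped, admit whenever possible from then on, and start the $k$-server test at the next arrival that finds the system empty. If either test stops, reject all later jobs.

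Let $t_2$ be the first arrival from $t_1$ on that finds empty the infinite-server system fed with the same jobs. By (A4), $\mathbb Et_2=O(\log^2n)$. For $G\in\mathcal N$, the policy agrees with $\pi^*$ from $t_2$ on, except with probability $2/n$. For $G\notin\mathcal N$, it admits at most $t_2$ jobs before the second test starts. In both cases the regret is $O(\log^2n)$, so the policy is UE.

Under $\mathrm{Exp}(\mu)$, the first phase admits at most $(1+o(1))\log n/K_1$ jobs on average. By Markov's inequality, its test fails to stop with probability $O(1/\log n)$. In that event the expected number of further admissions is $O(\log n)$. □

## 4 INFORMATION AT HIGH ARRIVAL RATES

It remains to show that no law in $\mathcal N$ imitates $F$ much better than $G^\circ$ does.

**Theorem 4.1** (Information per admitted job). *Let $F=\mathrm{Exp}(\mu)$ with $\mu<\mu^*$. Fix $k$ and let $\rho\to\infty$.*

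*(a) If $q=0$, then $\liminf K_k>0$.*

*(b) If $q=1$, then $\liminf\rho K_k/\log\rho\ge(k-1)/2$.*

*(c) If $q\ge2$, then $\liminf\rho K_k\ge\phi(k-1,k-k/q)$.*

**Proof Strategy:** We count *collisions*, meaning two departures in one gap. With $\mu=1$, they occur at rate about $k(k-1)/\rho$ under $F$. A law $G$ that imitates $F$ cannot have narrow spikes. It also cannot keep more than $q$ servers working, since the throughput would exceed $k$. A renewal estimate then limits its collision rate to about $k(k-k/q)/\rho$. The Poisson divergence between these two rates gives the constant.

### SUPPORTING TECHNICAL LEMMAS

Take $\mu=1$, fix $G\in\mathcal N$ with $\kappa=\kappa(G)<\infty$, and admit whenever possible. We may send each admitted job to a uniformly chosen idle server, and let each server draw service times from its own i.i.d. list. Let $\mathcal F_s$ record the arrivals and assignments up to time $s$, together with the full service times of the jobs admitted by then.

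Fix an integer $\ell\ge1$ and a time horizon $L=I\ell$. The *windows* are $W_i=(i\ell,(i+1)\ell]$ for $0\le i<I$. For quantities $z_i$, which may depend on $I$, write $\langle z_i\rangle=\limsup_{I\to\infty}I^{-1}\sum_{i<I}z_i$.

A variable is *observable* if it is determined by the history up to the first arrival after $L$. Let $H$ be the divergence from $F$ to $G$ for this history. The history is a function of the cycles begun by time $L$. Wald's identity and the renewal–reward theorem thus give, as $L\to\infty$,
$$H\le(1+o(1))\,\kappa\,\mathbb E_F[\text{admissions in }[0,L]]\le(1+o(1))\,k\kappa L.\tag{2}$$

Let $\widetilde{\mathbb P}$ be $\mathbb P_G$ reweighted by the likelihood ratio of this history. Observable variables have their $F$-law under $\widetilde{\mathbb P}$. Also $D(\widetilde{\mathbb P}\|\mathbb P_G)=H$, so (A2) gives, for every $\widetilde{\mathbb P}$-integrable $V$,
$$\widetilde{\mathbb E}V\le H+\log\mathbb E_Ge^V.\tag{3}$$

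Under $F$, departures are a subset of a rate-$k$ Poisson process independent of the arrivals. Given all arrival times and the history before $\Gamma_t$, the mean of $D_t$ is therefore at most $kT_t$. The number of admissions in an interval of length $s$ is stochastically at most $k+\mathrm{Poisson}(ks)$. In particular, the number $\mathcal A_i$ of admissions in $W_i$ satisfies
$$\mathbb E_F(\mathcal A_i-3k\ell)^+\le1.\tag{4}$$

**Lemma 4.2** (No spikes). *Every closed interval of length $1/\rho$ has $G$-mass at most $M/\rho$, where $M:=2\rho\kappa+6k$.*

A server is *active* in $W_i$ if its residual service time at time $i\ell$ is at most $\ell$. An idle server has residual time zero. Let $a_i$ be the number of active servers.

**Lemma 4.3** (Few active servers). *Let $1\le a\le k$ and $0<\bar m<a/k$. There are positive constants $J,C,c_1,\ell_0,\rho_0$, depending only on $(k,a,\bar m)$, such that*
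$$\langle\widetilde{\mathbb P}(a_i\ge a)\rangle\le C(\ell\kappa+e^{-c_1\ell})$$
*whenever $\ell\ge\ell_0$, $\rho\ge\rho_0$ and $\int\min(s,J\ell)\,G(ds)\le\bar m$.*

Fix $B\ge1$, and call $\Gamma_t$ *short* if $T_t\le B/\rho$ and $u_t\le L$. Consider an admitted job $b$ and an index $t>b$. Put $\Lambda_{b,t}=G(\Gamma_t-u_b)$ if $\Gamma_t$ is short and a job admitted before $b$ departs in it. Otherwise put $\Lambda_{b,t}=0$. Define
$$X_i:=\rho\sum_{b:\,u_b\in W_i}\ \sum_{t:\,u_t\in W_i}\Lambda_{b,t}.$$
A nonzero term involves two active servers, and each $b$ contributes fewer than $k$ such terms. Lemma 4.2 therefore gives
$$X_i\le k(1+B)M\,\mathcal A_i\,\mathbf 1\{a_i\ge2\}.\tag{5}$$

**Lemma 4.4** (Collision inequality). *Let $k\ge2$, $\rho\ge B$ and $\gamma_B=\frac12\int_0^Bs^2e^{-s}ds$. For every $\beta\ge0$,*
$$k\rho\kappa\ \ge\ \beta\,k(k-1)(\gamma_B-o(1))-(e^\beta-1)\,\frac{\langle\widetilde{\mathbb E}X_i\rangle+6k^2B}{\ell},$$
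*where $o(1)$ depends only on $(k,B,\rho)$ and vanishes as $\rho\to\infty$.*

**Lemma 4.5** (Collision rate of an imitator). *Let $q\ge2$. Let $\rho\to\infty$ along a sequence on which $G_\rho\in\mathcal N$ converges weakly and $\rho\kappa(G_\rho)$ is bounded. Then, for fixed $B$,*
$$\limsup_{\ell\to\infty}\ \limsup_{\rho\to\infty}\ \langle\widetilde{\mathbb E}X_i\rangle/\ell\ \le\ k(k-k/q).$$

These four lemmas are proved in Appendix D.

*Proof of Theorem 4.1.* (a) Since $km^*<1$, Lemma 4.3 applies with $a=1$ and $\bar m=m^*$. An admission in $W_i$ implies $a_i\ge1$. This event is observable, and its $F$-probability is at least $1/2$ when $\ell\ge4$ and $\rho\ge1$. Choose $\ell\ge\max(4,\ell_0)$ with $Ce^{-c_1\ell}\le1/4$. Then $\kappa\ge1/(4C\ell)$ for every $G\in\mathcal N$ and all large $\rho$.

(b) It suffices to consider laws with $\kappa\le k\log\rho/\rho$, for which $M=O(\log\rho)$. Take $\ell=\lceil\sqrt\rho\rceil$. Since $km^*<2$, Lemma 4.3 with $a=2$ and $\bar m=m^*$ gives $\langle\widetilde{\mathbb P}(a_i\ge2)\rangle=O(\log\rho/\sqrt\rho)$. By (4) and (5), $\langle\widetilde{\mathbb E}X_i\rangle=O(\log^2\rho)$. Lemma 4.4 with $e^\beta=\sqrt\rho/\log^2\rho$ now yields
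$$\rho\kappa\ge\big(\tfrac12-o(1)\big)(k-1)\gamma_B\log\rho,$$
uniformly over these laws. Let $B\to\infty$, so that $\gamma_B\to1$.

(c) Choose a sequence $G_\rho\in\mathcal N$ with $\rho\kappa(G_\rho)\to z:=\liminf\rho K_k$. We may assume $z<\infty$. Since $\mathcal N$ is weakly compact, we may also assume that $G_\rho$ converges. In Lemma 4.4, let $\rho$, then $\ell$, then $B$ tend to infinity. Lemma 4.5 gives
$$z\ge\beta(k-1)-(e^\beta-1)(k-k/q)\qquad\text{for all }\beta\ge0.$$
Take $e^\beta=(k-1)/(k-k/q)$, which exceeds one because $q<k$. The right side is then $\phi(k-1,k-k/q)$. □

## 5 CONCLUSION AND FUTURE WORK

We studied how far admit-then-stop control extends beyond exponential service. Suppose that it must be uniformly efficient over all finite-mean laws. Then its best regret coefficient at an exponential instance stays bounded in the arrival rate exactly when $k\mu<\mu^*$. For fixed $k$ and $k\mu\ge2\mu^*$, we found its exact asymptotics. Changing the test cannot remove this growth, but testing on one server does.

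Three questions remain open. For $q=1$, our upper and lower bounds differ by a factor of 12. The bound of Theorem 2.1(b) is not matched when $k$ grows with $\rho$. Finally, we make no claim that $\pi^{\rm stop}$ is computationally efficient, and a practical test based on collisions would be useful.

## References

S. Adler, M. Moharrami, and V. Subramanian. Learning to admit optimally in an M/M/k/k+N queueing system with unknown service rate. arXiv:2202.02419, 2022.

R. Agrawal, M. Hegde, and D. Teneketzis. Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost. *IEEE Transactions on Automatic Control*, 33(10), 1988.

V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. arXiv:2501.13013, 2025.

M. Brown. An M/G/∞ estimation problem. *Annals of Mathematical Statistics*, 41(2), 1970.

A. Cohen, V. Subramanian, and Y. Zhang. Learning-based optimal admission control in a single-server queuing system. *Stochastic Systems*, 14(1), 2024.

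T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2006.

D. R. Cox and W. L. Smith. On the superposition of renewal processes. *Biometrika*, 41, 1954.

R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

A. Garivier, E. Kaufmann, and T. Lattimore. On explore-then-commit strategies. In *Advances in Neural Information Processing Systems*, 2016.

A. Goldenshluger. Nonparametric estimation of the service time distribution in the M/G/∞ queue. *Advances in Applied Probability*, 48(4), 2016.

R. M. Gray. *Entropy and Information Theory*. Springer, 2011.

T. Hira, V. Boone, U. Ayesta, and I. M. Verloop. Learning in Markovian bandits with non-observable states and constrained decision epochs. arXiv:2606.27448, 2026.

W. Hoeffding. Asymptotically optimal tests for multinomial distributions. *Annals of Mathematical Statistics*, 36(2), 1965.

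T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6(1), 1985.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

A. Ram and A. Ramdas. Power-one sequential tests for $\mathcal P$ against $\mathcal P^c$. arXiv:2604.03218, 2026.

D. Simchi-Levi and Y. Xu. Phase transitions in bandits with switching constraints. arXiv:1905.10825, 2019.

S. Singh, S. Shekhar, and V. G. Subramanian. Learning-based optimal admission control for Erlang–B queuing systems. In *UAI*, PMLR 337:6410–6444, 2026.

L. Takács. *Introduction to the Theory of Queues*. Oxford University Press, 1962.

## A STANDARD RESULTS (PROOF OMITTED)

**(A1)** For every event $\mathcal E$, $P(\mathcal E^c)+Q(\mathcal E)\ge\frac12e^{-D(P\|Q)}$ [Lattimore and Szepesvári, 2020, Theorem 14.2].

**(A2)** For $P$-integrable $V$, $\mathbb E_PV\le D(P\|Q)+\log\mathbb E_Qe^V$. Along refining finite partitions that generate the $\sigma$-field, the restricted divergence increases to $D(P\|Q)$ [Gray, 2011].

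**(A3)** The empirical law $\widehat P$ of $r$ i.i.d. draws from a law $P$ on $d$ symbols satisfies $\Pr(rD(\widehat P\|P)\ge z)\le(r+1)^de^{-z}$ [Cover and Thomas, 2006, Chapter 11].

**(A4)** A cycle of the $M/G/\infty$ queue contains $e^{\lambda m(G)}$ arrivals on average [Takács, 1962]. Any loss system fed with the same jobs is empty whenever this queue is empty.

## B PROOFS OF RESULTS USED IN SECTION 2

### B.1 PROOF OF LEMMA 2.2

Admit nothing from arrival $n$ on, and reveal all departure times without job labels. This can only increase the divergence. Let $N(s)$ be the occupancy at time $s$. The likelihood factors for arrivals and decisions are the same under both laws. Under $F$, the remaining factor is $e^{-\int N}\prod N(s-)$, where the product runs over departures.

Under $G^\circ$, call a job long if it comes from the $\mathrm{Exp}(\theta)$ component, and short otherwise. The likelihood is a sum over all assignments of these types to admissions and departures. Keep only the assignment in which exactly $\min(N(s),j)$ long jobs are present at each time $s$.

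The path starts and ends at zero, so it has as many jumps $i-1\to i$ as jumps $i\to i-1$. Each such pair contributes the factor $p\theta i$ if $i\le j$, and $(1-p)\nu(i-j)$ if $i>j$. The exponential factor is $\exp(-\int[\nu(N-j)^++\theta\min(N,j)])$. Under $F$, departures from state $i$ have intensity $i$. Taking the expectation of the resulting bound on the log-likelihood ratio gives
$$D(\mathbb P_F\|\mathbb P_{G^\circ})\le\mathbb E_F\int_0^\infty\psi(N(s))\,ds.$$

We also have $\mathbb E_F\int N=\mathbb E_F\sum_{t<n}A_t$. It thus remains to bound $\mathbb E_F\int f(N)$, where $f(i)=\psi(i)-\eta i$. Note that $f(0)=0$ and $\sum_iw(i)f(i)=0$. The latter gives a function $\chi$ with $\mathcal L\chi=-f$, where $\mathcal L$ is the generator of the $M/M/k/k$ queue.

An *open period* starts at the first admission, or at the first admission after a voluntary rejection. It ends at the next voluntary rejection or at $u_n$, whichever comes first. There are at most $1+\mathrm{Pa}(n)$ open periods.

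During an open period the occupancy follows $\mathcal L$. By Dynkin's formula, the conditional mean of $\int f(N)$ over the period is at most $2\|\chi\|_\infty$. Between open periods, and after the last one, the occupancy is a pure death process. Each such stretch contributes at most $\sum_{i=1}^k|f(i)|/i$ in conditional mean. Before the first open period the system is empty. Summing over periods proves the lemma. □

### B.2 PROOF OF THEOREM 2.1(a) AND (b)

(a) For $\rho\ge k$ we have $x=k$ and $y=q$. As $\rho\to\infty$, $w(k)\to1$, $w(k-1)\sim k/\rho$, and all other weights are $O(\rho^{-2})$. Also $\psi(k)=O(\rho^{-2})$, and $\psi(i)=O(\log\rho)$ for all $i$. Hence
$$\rho\eta=(1+o(1))\,\psi(k-1)+o(1).$$
If $q\ge2$, then $\psi(k-1)\to\phi(k-1,(q-1)k/q)$. If $q=1$, then $\psi(k-1)\sim6(k-1)\log\rho$.

(b) Here constants depend only on $m^*$, and $y\ge\max(2,xm^*/2)$. Let $N\sim w$. The relations $\mathbb EN=\rho(1-w(k))$ and $\mathbb EN\ge kw(k)$ give $x/2\le\mathbb EN\le2x$. Comparing $w(i-d)$ with $w(i)$ for $i\le x$ gives
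$$\Pr(N\le x-d)\le(x/\rho)^d\,e^{-d(d-1)/(2x)}.\tag{6}$$

We claim that $\mathbb E(N-x)^2\le Cx^2/\rho$. If $k\le\rho$, sum (6) against $2d-1$. If $k>\rho$, then $x\ge\rho/2$, and $N$ is a Poisson variable conditioned on an event of probability bounded away from zero. The claim follows in both cases.

Put $d_0=\lfloor y/2\rfloor+1\ge2$. For $i>x-d_0$, we have $i-j\ge y/2$ and
$$i-\nu(i-j)=(1-\nu)(i-x)-\frac{x}{\rho-1}.$$
Since $\phi(a,b)\le(a-b)^2/b$ and $1\le\nu\le3/m^*$, these states satisfy
$$\psi(i)\le C\big((i-x)^2/x+x\rho^{-2}+i\rho^{-4}\big).$$
They contribute at most $Cx/\rho$ to $\mathbb E\psi(N)$.

For $i\le x-d_0$, we have $\psi(i)\le Cx^2\log\rho$. By (6), these states have total probability at most $(x/\rho)^2e^{-x/C}$, so they contribute at most $C/\rho$. Dividing by $\mathbb EN\ge x/2$ gives $\eta\le C/\rho$. □

## C PROOF OF LEMMA 3.3

The set $\mathcal N$ is weakly compact, by Markov's inequality and Fatou's lemma. For a given occupancy sequence, a cycle has density
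$$\lambda^\sigma e^{-\lambda u_\sigma}\sum\prod_bG(\Gamma_{t(b)}-u_b).$$
The finite sum runs over the assignments of admitted jobs $b$ to later gaps $t(b)$ that agree with the counts $D_t$. If $(G,\lambda)$ converges in $\mathcal N\times(0,\infty)$, this density converges almost everywhere. By Scheffé's lemma, $Q_{G,\lambda}$ is continuous in total variation. The same formula and Wald's identity give
$$D(Q_{F,\lambda}\|Q_{G,\lambda'})=D(Q_{F,\lambda}\|Q_{G,\lambda})+\mathbb E_F\sigma\cdot D(\mathrm{Exp}(\lambda)\|\mathrm{Exp}(\lambda'))\ \ge\ \alpha(F)K_k.$$

By lower semicontinuity, the infimum defining $K_k$ is attained. Each admitted job is seen by $\lambda m(G)$ arrivals on average, so $\mathbb E_G\sum_{t\le\sigma}N_t=\lambda m(G)\alpha(G)$. The cycle law therefore determines the mean service time, and $K_k>0$.

For $\lambda'$ outside a suitable compact interval, $\mathcal P_1$ alone gives divergence above $z$, for every $P$ close to $Q_{F,\lambda}$. For each remaining pair $(G,\lambda')$, (A2) provides a partition on which the divergence from $Q_{F,\lambda}$ exceeds $z$. By joint lower semicontinuity, this persists for nearby $P$ and nearby $(G,\lambda')$. Take a finite subcover, its finest partition, and its smallest tolerance. □

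## D PROOFS OF RESULTS USED IN SECTION 4

### D.1 PROOF OF LEMMA 4.2

Let $E=[s,s+1/\rho]$ with $s\ge0$. Consider the admitted jobs $b$ with $u_b+s+1/\rho\le L$. Let $Y_b$ indicate that some gap $\Gamma_t$, with $t>b$, meets $u_b+E$ and has $D_t\ge1$. This variable is observable. The gaps in question have total conditional mean length at most $3/\rho$. Under $F$, the conditional mean of $Y_b$ is thus at most $3k/\rho$.

Under $G$, we have $Y_b=1$ whenever the service time $S_b$ lies in $E$. Also $\mathbb E\,e^{-\mathbf 1\{S_b\in E\}}\le e^{-G(E)/2}$. Hence $V=\sum_b(G(E)/2-Y_b)$ satisfies $\mathbb E_Ge^V\le1$. Apply (3) and (2), divide by the expected number of admissions, and let $L\to\infty$. This gives $G(E)/2-3k/\rho\le\kappa$. □

### D.2 PROOF OF LEMMA 4.3

Choose $\delta>0$ with $a>(1+2\delta)(1+3\delta)k\bar m$, and an integer $J\ge3+1/\delta$. Put
$$h=\Big\lfloor\frac{J\ell}{(1+3\delta)\bar m}\Big\rfloor.$$
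For large $\ell$ we have $ah\ge(1+\delta)kJ\ell$. Let $Y_i$ indicate at least $ah$ admissions in $(i\ell,(i+J)\ell]$. The Poisson tail bound gives $\mathbb E_FY_i\le e^{-c_1\ell}$ for large $\ell$.

Under $G$, condition on $\mathcal F_{i\ell}$ with $a_i\ge a$, and select $a$ active servers. For each of them, truncate its next $h$ service times at $J\ell$. By Markov's inequality, their sum is at most $(1+\delta)h\bar m$ with probability at least $\delta/(1+\delta)$. This bound is below $J\ell$, so in that event no truncation occurred. These events are independent across servers.

The idle periods preceding these $ah$ services have total mean at most $hk^2/\rho$. Their total exceeds $\delta h\bar m$ with probability at most $k^2/(\delta\bar m\rho)$. By the choice of $J$, we have $\ell+(1+2\delta)h\bar m\le J\ell$. So for large $\rho$,
$$\mathbb P_G(Y_i=1\mid\mathcal F_{i\ell})\ge c_0\,\mathbf 1\{a_i\ge a\},\qquad c_0:=\tfrac12\Big(\frac{\delta}{1+\delta}\Big)^a.$$

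It follows that $\mathbb E_G[\exp(\frac{c_0}2\mathbf 1\{a_i\ge a\}-Y_i)\mid\mathcal F_{i\ell}]\le1$. Multiply these factors over the indices $i\le I-J$ in one residue class modulo $J$, and apply (3). Adding the $J$ classes gives
$$\frac{c_0}2\sum_{i\le I-J}\widetilde{\mathbb P}(a_i\ge a)\le JH+Ie^{-c_1\ell}.$$
The claim follows from (2). □

### D.3 PROOF OF LEMMA 4.4

Let $Z=\sum_{\Gamma_t\text{ short}}(D_t-1)^+$. This observable variable counts the jobs that depart in a short gap in which an earlier-admitted job also departs.

Under $G$, condition on all arrival times, and reveal the service times in order of admission. Job $b$ is counted in $Z$ with conditional probability $\sum_t\Lambda_{b,t}$. With $\Lambda=\sum_{b,t}\Lambda_{b,t}$, we obtain $\mathbb E_G\exp(\beta Z-(e^\beta-1)\Lambda)\le1$. By (3),
$$H\ge\beta\,\mathbb E_FZ-(e^\beta-1)\,\widetilde{\mathbb E}\Lambda.\tag{7}$$

Under $F$, the chain $(N_t)$ is ergodic with stationary law $w$. Keeping only the gaps that follow an arrival at a full system gives
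$$\lim_{L\to\infty}\frac{\mathbb E_FZ}L\ge\rho\,w(k)\binom k2\,\mathbb E\big[(1-e^{-T_1})^2e^{-(k-2)T_1};\,\rho T_1\le B\big]=\frac{k(k-1)}\rho(\gamma_B-o(1)).$$

The terms of $\Lambda$ with $u_b$ and $u_t$ in the same window sum to $\rho^{-1}\sum_iX_i$. Bound each other term by the observable quantity $D_tG(\Gamma_t-u_b)$, for $\Gamma_t$ short. Let $e_b$ be the right endpoint of the window containing $u_b$. The gaps involved are disjoint and lie in $[e_b-1,\infty)$. Their total for job $b$ thus has conditional $F$-mean at most
$$\frac{kB}\rho\,G([e_b-u_b-1,\infty)).$$

Each unit interval contains at most $2k$ admissions on average, and $\sum_{i\ge0}G([i-1,\infty))\le2+m^*\le3$. These terms therefore contribute at most $6k^2B/\rho$ per window. Substitute in (7), multiply by $\rho/L$, and use (2). □

### D.4 A RENEWAL ESTIMATE

**Lemma D.1.** *Let $g_\rho$ be probability densities on $[0,\infty)$, bounded by $2M$ and with means at most $2$. Suppose they converge weakly to a law with mean $m>0$. Then $v_\rho=\sum_{i\ge1}g_\rho^{*i}$ satisfies*
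$$\lim_{\ell\to\infty}\ \limsup_{\rho\to\infty}\ \frac1\ell\int_0^\ell\big(v_\rho(s)-1/m\big)^2ds=0.$$

*Proof.* Write $z=1/\ell+\mathrm i\omega$, and let hats denote Laplace transforms. By Plancherel's identity,
$$e^{-2}\int_0^\ell(v_\rho-1/m)^2\le\frac1{2\pi}\int_{\mathbb R}\Big|\frac{\hat g_\rho(z)}{1-\hat g_\rho(z)}-\frac1{mz}\Big|^2d\omega.$$

Fix $\epsilon>0$. The limiting transform is $1-mz+o(|z|)$ near zero in the right half-plane. So there is $\delta>0$ such that the limiting integrand is at most $\epsilon^2/|z|^2$ when $|z|\le2\delta$. Fix $\ell\ge1/\delta$. Since $|\hat g_\rho(z)|\le\hat g_\rho(1/\ell)$, whose limit is below one, bounded convergence applies on $|\omega|\le\delta$. That range contributes at most $\epsilon^2\ell/2$ in the limit.

Now let $|\omega|>\delta$. Each $g_\rho$ puts mass at least $1/2$ on $[0,4]$. The points $s\in[0,4]$ with $\omega s$ within $\vartheta$ of $2\pi\mathbb Z$ have Lebesgue measure at most $\vartheta(2+4/\delta)$. Choose $\vartheta\in(0,\pi/2)$ so that this is at most $1/(8M)$. Then
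$$|1-\hat g_\rho(z)|\ge\int\big(1-(\cos\omega s)^+\big)g_\rho(s)\,ds\ge\tfrac14(1-\cos\vartheta).$$
Plancherel's identity also gives $\int|\hat g_\rho(z)|^2d\omega\le4\pi M$. The range $|\omega|>\delta$ thus contributes at most a constant independent of $\rho$ and $\ell$. Divide by $\ell$, let $\ell\to\infty$, and then let $\epsilon\to0$. □

### D.5 PROOF OF LEMMA 4.5

Replace $M$ by its supremum along the sequence, which is finite. The limit of $G_\rho$ has mean $m\le m^*$, and $m>0$ by Lemma 4.2. Put $q'=\lfloor km\rfloor\le q$. Throughout the proof, $\ell$ is fixed and large while $\rho\to\infty$.

**Step 1: Most windows are regular.** Call $W_i$ *regular* if $a_i\le q'$ and the residual times of the active servers at time $i\ell$ differ pairwise by more than $\rho^{-1/2}$. This event belongs to $\mathcal F_{i\ell}$.

Apply Lemma 4.3 with $a=q'+1$ and any $\bar m\in(m,a/k)$. Its truncated-mean condition holds for large $\rho$, by weak convergence. Hence $\limsup_\rho\langle\widetilde{\mathbb P}(a_i>q')\rangle\le Ce^{-c_1\ell}$.

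If the spacing condition fails, one of three observable events occurs.

- The first arrival after $i\ell$ finds a free server. The long-run $F$-probability of this is at most $1-w(k)+k/\rho$.
- Some gap meeting $W_i$ is longer than $\rho^{-1/2}$. This has probability $O(\rho\ell e^{-\sqrt\rho})$.
- Two departures are recorded in gaps that meet $W_i$ and whose union has diameter at most $3\rho^{-1/2}$. This has $F$-probability $O(\ell\rho^{-1/2})$.

All three probabilities vanish as $\rho\to\infty$. Therefore
$$\limsup_\rho\ \langle\widetilde{\mathbb P}(W_i\text{ is not regular})\rangle\le Ce^{-c_1\ell}.\tag{8}$$

**Step 2: Reduction to conditional means under $G_\rho$.** Let $x_0=3k^2(1+B)M\ell$ and $\bar X_i=\min(X_i,x_0)$. By (4) and (5), $\widetilde{\mathbb E}(X_i-\bar X_i)\le k(1+B)M$.

The variable $\bar X_i$ is $\mathcal F_{(i+1)\ell}$-measurable and lies in $[0,x_0]$. Put $\xi_i=\mathbb E_{G_\rho}[\bar X_i\mid\mathcal F_{i\ell}]$. For $s>0$, Hoeffding's lemma gives $\log\mathbb E_{G_\rho}\exp(s\sum_i(\bar X_i-\xi_i))\le Is^2x_0^2/8$. Apply (3) and (2), and optimize over $s$, to obtain
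$$\langle\widetilde{\mathbb E}(\bar X_i-\xi_i)\rangle\le x_0\sqrt{k\kappa\ell/2}\ \longrightarrow\ 0.\tag{9}$$

**Step 3: Decoupling the servers.** Condition on $\mathcal F_{i\ell}$ for a regular window, and shift the window to $(0,\ell]$. In the *decoupled system*, each active server first completes its residual time. It then alternates $\mathrm{Exp}(\rho)$ idle periods and $G_\rho$ services, independently of the other servers. The true and decoupled systems can be coupled to agree until the first time $\zeta$ at which two servers are idle.

Let $g_\rho$ be the density of an idle period plus a service time. By Lemma 4.2, $g_\rho\le M\sum_{i\ge0}e^{-i}<2M$. Hence Lemma D.1 applies. A decoupled server with residual time $r$ becomes idle at the *initial* instant $r$, and at later instants of intensity $v_\rho(\cdot-r)$. Define
$$\Sigma:=\rho\,\mathbb E\sum e^{-\rho|d-d'|}.$$
The sum runs over unordered pairs of such instants $d,d'\in[0,\ell]$ that belong to different servers and are not both initial. The kernel $\rho e^{-\rho|s|}$ has integral $2$. Independence and Young's inequality therefore give, with norms taken on $[0,\ell]$,
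$$\Sigma\le q'(q'-1)\big(\|v_\rho\|_2^2+2\|v_\rho\|_\infty\big).$$

The renewal equation $v_\rho=g_\rho+g_\rho*v_\rho$ gives $\|v_\rho\|_\infty\le2M+\sqrt{2M}\,\|v_\rho\|_2$. By Lemma D.1, uniformly over regular windows,
$$\limsup_\rho\Sigma\le\frac{q'(q'-1)}{m^2}\,\ell+o(\ell)\le k(k-k/q)\,\ell+o(\ell).\tag{10}$$
The last step uses $q'/m\le k$ and $q'\le q$.

Two servers are idle together only if one becomes idle during an idle period of the other. A union bound and the spacing condition give
$$\Pr(\zeta\le\ell)\le2\Sigma/\rho+k^2e^{-\sqrt\rho}\ \longrightarrow\ 0.$$

Finally, consider a job $b$ admitted before $\zeta$, and another job then in service with departure time $d$. The term of $X_i$ for the gap containing $d$ is at most $\rho$ times the $G_\rho$-measure of the set of $s$ with two properties: $d$ and $u_b+s$ are both at most $\ell$, and no arrival separates them. Averaging over future arrivals bounds its conditional mean by
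$$\rho\int e^{-\rho|d-u_b-s|}\,\mathbf 1\{d\le\ell,\ u_b+s\le\ell\}\,G_\rho(ds).$$
This expression depends only on the past at $u_b$. In the decoupled system, it is the conditional mean of the corresponding term of $\Sigma$. Distinct pairs of jobs give distinct terms. On a regular window we thus have
$$\xi_i\le\Sigma+x_0\Pr(\zeta\le\ell).$$

On the other windows, $\xi_i\le x_0$. Combining (8), (9) and (10) yields
$$\limsup_\rho\ \langle\widetilde{\mathbb E}X_i\rangle\le k(k-k/q)\,\ell+o(\ell)+Cx_0e^{-c_1\ell}+k(1+B)M.$$
Divide by $\ell$ and let $\ell\to\infty$. □
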